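\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bbm}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\lo}{\underline{\theta}}
\newcommand{\hi}{\overline{\theta}}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\begin{document}

\title{Price Lock-In and Sharp Optimality Conditions for Threshold Pricing in Homogeneous Energy Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether an energy community under the Threshold Pricing Rule (TPR) of Jeon, Tong, and Zhao recovers from a temporary loss of generation. We consider $N$ homogeneous households with stationary EV arrivals, strictly concave comfort utility, and bounded i.i.d.\ renewables of sufficiently wide range. On two explicit intervals of mean generation, TPR has two stable prices, and one of them loses a constant amount of welfare per household. A short outage can lock the community into that price for a time exponential in $N$, which does not happen under centralized threshold scheduling. We determine the exact exponent of the switching time for all but finitely many generation levels. Our main result is that each interval contains one critical level at which the long-run welfare loss jumps to zero. Apart from these two levels, this gives a necessary and sufficient condition for long-run asymptotic optimality of TPR. For vanishing arrival rate, we obtain the exact constant in the long-run light-traffic condition.
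\end{abstract}

\section{Introduction}
We study the closed loop between an energy community and the price broadcast by its coordinator. The community trades with a utility under a Net Energy Metering (NEM) tariff, buying at $\pi^+$ and selling at $\pi^-<\pi^+$. Each household has renewable generation, a deferrable EV charging demand, and a price-elastic thermostatically controlled load (TCL). The Threshold Pricing Rule (TPR) of Jeon, Tong, and Zhao \cite{JTZ,JTZ0} compares aggregate generation with two thresholds. It posts the high price $\pi^+$ below both, the low price $\pi^-$ above both, and the NEM tariff in between.

The thresholds are computed from the remaining EV demands, and those demands depend on earlier prices. After a dark hour, EVs have postponed their charging and the upper threshold has risen, so TPR may post the NEM tariff although generation is back to normal. Under that tariff each EV waits for its own roof, which keeps the threshold high. We ask whether TPR recovers from such an event and, if it can settle at more than one price, which price prevails in the long run.

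Both kinds of flexible demand matter for the answer. The EVs give the price a memory, and the TCLs bear the welfare loss when that memory holds the price at the wrong value.

\subsection{Related works}
The closest works are \cite{JTZ,JTZ0}, which derive TPR from the optimal centralized policy and prove individual rationality and revenue adequacy. For a homogeneous community, \cite[Theorem~2]{JTZ} gives asymptotic optimality on a fixed horizon under the sufficient light-traffic condition
\begin{equation}\label{eq:light}
\theta>p^-+\alpha\,\bar c\,\bar T .
\end{equation}
Here $\theta$ is the mean generation, $p^-$ the TCL demand at the low price, $\alpha$ the EV arrival probability, $\bar c$ the charging limit, and $\bar T$ the longest session. Condition \eqref{eq:light} lets generation cover every plugged-in EV at full rate, so the feedback described above plays no role. Three-zone pricing originates in \cite{AT}, for demand that is not deferrable.

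Feedback between prices and demand is known to cause volatility under real-time pricing \cite{RDM}, and the stability of backlogged demand is studied in \cite{LT}. Under TPR the backlog is bounded by deadlines, and the difficulty is that it has two stable values. This is closer to the bistability of loss networks \cite{GHK,AFRT}.

The principle that large-deviation barriers select among stable states is due to Freidlin and Wentzell \cite{FW}; see \cite{BS} for mean-field models. We use that principle together with the coalescence of extreme trajectories, as in \cite{PW}. TPR is discontinuous in the state, and we prove the required estimates directly.

\subsection{Summary of results and contributions}
This work makes three contributions, all for the stationary homogeneous community of assumptions A1--A3 below.

First, we find the stable prices of TPR in a large community (Theorem~\ref{thm:mf}). There are two on each of two explicit intervals of $\theta$, and a short outage can then move the community to the inefficient one (Corollary~\ref{cor:lock}). Centralized policies with the same thresholds recover (Proposition~\ref{prop:central}).

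Second, we determine the exponential order of the time to switch between stable prices, for all but finitely many $\theta$ (Theorem~\ref{thm:time}). Each interval contains a single critical value of $\theta$ at which the long-run price changes (Theorem~\ref{thm:critical}). Away from these two values, this decides whether TPR is asymptotically optimal in long-run average welfare and gives the loss when it is not (Corollary~\ref{cor:welfare}).

Third, we show that the upper critical value is $p^-+\alpha\zeta^*+o(\alpha)$ as $\alpha\to0$, where $\zeta^*<\bar c\bar T$ solves an explicit piecewise quadratic equation (Theorem~\ref{thm:light}). Proofs are in the appendices.

\section{Problem Formulation}
We use the model of \cite{JTZ} with $N$ independent, identically distributed households. Their exogenous data, namely sessions and generation, are stationary in $t\in\mathbb Z$, and TPR operates from $t=1$. We write $(y)_+=\max\{y,0\}$ and $\cl(y)=\min\{(y)_+,\bar c\}$.

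\subsection{Household demand and energy resources}
\subsubsection{EV sessions (A1)}
An idle charger receives an EV in the next interval with probability $\alpha\in(0,1)$. Its demand $D$ and duration $H$ are drawn afresh from a finitely supported joint law with $1\le H\le\bar T$ and $0<D\le H\bar c$. After $H$ intervals the charger is idle again. Some sessions have an interval of slack: $\Prob(D\le(H-1)\bar c)>0$. Demand $d$ left at a deadline costs $q(d)\ge\pi^+d$, with $q(0)=0$.

The session state is either idle or $(D,H,a)$, where $a\in\{0,\dots,H-1\}$ is the age. It is a finite, irreducible, aperiodic Markov chain. The stationary probability of $(D,H,a)$ is $\beta\,\Prob(D,H)$, where
\[
\beta:=\frac{\alpha}{1+\alpha\E H},\qquad \lambda:=\beta\,\E D
\]
are the session rate and the mean EV load per household.

\subsubsection{TCL demand (A2)}
The common utility $U$ is differentiable and strictly concave, with $U'(p^\pm)=\pi^\pm$ for some $0<p^+<p^-$.

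\subsubsection{Renewable generation (A3)}
Household $i$ generates $r_{i,t}=\theta\xi_{i,t}$, where $\theta>0$. The $\xi_{i,t}$ are i.i.d.\ with mean one and independent of the sessions. Their support has minimum $0$ and finite maximum $\bar\xi\ge p^-/p^+$. We put $r_t=\sum_ir_{i,t}$ and $B=\theta\bar\xi+p^-+\bar c$.

\subsection{Threshold pricing and household response}
An EV with remaining demand $d$ and $\tau$ intervals left must charge at least $m=(d-(\tau-1)\bar c)_+$ to finish, and can charge at most $M=\min\{d,\bar c\}$. Both are zero for an idle charger. The thresholds are
\[
\Delta_t^+=Np^++\sum_im_{i,t},\qquad \Delta_t^-=Np^-+\sum_iM_{i,t}.
\]
We number the three prices by their \emph{level} $s_t$. TPR posts
\begin{itemize}
\item $s_t=1$, the price $\pi^-$, if $r_t>\Delta_t^-$ (net-producing zone);
\item $s_t=2$, the NEM tariff, if $\Delta_t^+<r_t\le\Delta_t^-$ (net-zero zone);
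\item $s_t=3$, the price $\pi^+$, if $r_t\le\Delta_t^+$ (net-consuming zone).
\end{itemize}

Households use the price-taking response of \cite[Proposition~1]{JTZ}. At levels $1,2,3$ the TCL consumes $p^-$, $\tilde p=\min\{\max\{r_{i,t},p^+\},p^-\}$, and $p^+$, respectively. The EV charges
\begin{equation}\label{eq:response}
c_{i,t}=\min\{\max\{u_{i,t}(s_t),m_{i,t}\},M_{i,t}\},
\end{equation}
where $u_{i,t}(1)=\bar c$, $u_{i,t}(2)=\cl(r_{i,t}-p^-)$, and $u_{i,t}(3)=0$.

\subsection{Price histories}
Let $L=\bar T-1$. A \emph{history} $h\in\{1,2,3\}^L$ lists the last $L$ levels, with $h_j$ posted $j$ intervals ago. Put $S^a_{i,t}(h)=\sum_{j=1}^au_{i,t-j}(h_j)$. As shown in Appendix~\ref{app:mf}, a session in state $(D,H,a)$ has
\begin{equation}\label{eq:Mm}
\begin{aligned}
M_{i,t}(h)&=\cl\big(D-S^a_{i,t}(h)\big),\\
m_{i,t}(h)&=\cl\big(D-S^a_{i,t}(h)-(H-a-1)\bar c\big).
\end{aligned}
\end{equation}
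Define the margins
\begin{align*}
X^1_{i,t}(h)&=r_{i,t}-p^--M_{i,t}(h),\\
X^2_{i,t}(h)&=r_{i,t}-p^+-m_{i,t}(h),
\end{align*}
and their means $x^k(h)=\E X^k_{i,t}(h)$. For $k=1,2$, TPR is the recursion
\begin{equation}\label{eq:loop}
s_t\le k\iff\sum_iX^k_{i,t}(s_{t-1},\dots,s_{t-L})>0 .
\end{equation}
The initial state is the one left by a fixed \emph{initial history}. An interval without any generation has level $3$, so an outage just before $t=1$ is represented by entries equal to $3$.

We write $[k]$ for the constant history. We write $[k\to k']_j$ for the history whose $j$ most recent entries are $k'$ and whose older entries are $k$.

\subsection{Welfare gap}
Let $P_{\pmb\pi}(z)=\max\{\pi^+z,\pi^-z\}$. Community welfare in an interval is $\sum_iU(p_{i,t})-P_{\pmb\pi}(z_t)$ less any penalties, where $z_t=\sum_i(p_{i,t}+c_{i,t})-r_t$. Let $W^N_T$ be the optimal centralized expected welfare over $t=1,\dots,T$, and $W_T^{N,\rm TPR}$ that of TPR. Both start from the initial history $h$, and sessions with deadlines after $T$ incur no penalty. The gap per household and interval is
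\[
G_{N,T}(h)=\frac{W^N_T-W^{N,\rm TPR}_T}{NT}.
\]
The cost of posting the NEM tariff permanently will turn out to be
\begin{equation}\label{eq:loss}
\begin{aligned}
\ell(\theta)={}&\max_{p\ge0}\big\{U(p)-P_{\pmb\pi}(p+\lambda-\theta)\big\}\\
&-\big\{\E U(\tilde p)-P_{\pmb\pi}(\E\tilde p+\lambda-\theta)\big\}.
\end{aligned}
\end{equation}
For $\theta>p^+$, A3 makes $\tilde p$ nonconstant, and Jensen's inequality gives $\ell(\theta)>0$.

\section{Price Dynamics in a Large Community}
\subsection{Stable prices and lock-in}
Each $x^k(h)$ is continuous and strictly increasing in $\theta$ and has one root. We call $\theta$ \emph{generic} if it is none of these finitely many roots. Let $\lo_k$ be the root of $x^k([k])$ and $\hi_k$ the root of $x^k([k+1])$. Lemma~\ref{lem:compare} shows that
\begin{equation}\label{eq:order}
p^+<\lo_2<\hi_2=p^++\lambda<p^-+\lambda=\lo_1<\hi_1 .
\end{equation}
We call $\Theta_k=(\lo_k,\hi_k)$ the \emph{bistable intervals}. The \emph{mean-field sequence} $\bar s_t$ is obtained from \eqref{eq:loop} by replacing each sum with its mean.

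\begin{theorem}[Stable prices]\label{thm:mf}
Assume A1--A3 and let $\theta$ be generic.
\begin{enumerate}
\item There is $\gamma>0$ such that, for all $N$, $T$, and initial histories,
$\Prob(s_t=\bar s_t\text{ for }1\le t\le T)\ge1-2Te^{-\gamma N}$.
\item The sequence $\bar s_1,\bar s_2,\dots$ changes at most once, and only from level $2$ to another level. It is constant from $t=L+1$.
\item As the initial history varies, the final level takes exactly the values in Table~\ref{tab:phase}. Each listed level $k$ is posted in every interval when the initial history is $[k]$.
\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering
\caption{Stable prices of TPR}\label{tab:phase}
\begin{tabular}{lll}
\toprule
Mean generation & Levels & Prices\\
\midrule
$\theta<\lo_2$ & $3$ & $\pi^+$\\
$\lo_2<\theta<p^++\lambda$ & $2,3$ & NEM or $\pi^+$\\
$p^++\lambda<\theta<p^-+\lambda$ & $2$ & NEM\\
$p^-+\lambda<\theta<\hi_1$ & $1,2$ & $\pi^-$ or NEM\\
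$\theta>\hi_1$ & $1$ & $\pi^-$\\
\bottomrule
\end{tabular}
\end{table}

The two stable prices arise because $\Delta_t^-$ counts a waiting EV again in every interval. Under the low price each kWh is counted once, so $\E M=\lambda$. Under NEM the same energy is eventually delivered, but $\E M>\lambda$. If $\theta-p^-$ lies between these two values, each price reproduces itself.

\begin{corollary}[Lock-in after an outage]\label{cor:lock}
Assume A1--A3, $\theta>p^-+\lambda$, and $x^1([1\to2]_\kappa)<0$ for some $1\le\kappa\le L$. There is $\gamma>0$ such that, if the $\kappa$ most recent entries of the initial history are at least $2$,
\[
\Prob(s_t=2\text{ for }1\le t\le T)\ge1-2Te^{-\gamma N}.
\]
\end{corollary}

The hypothesis holds with $\kappa=L$ throughout $\Theta_1$, and Sec.~\ref{sec:example} gives a case with $\kappa=1$. During lock-in, the community exports energy on average while its members face exactly the stand-alone tariff, apart from any later rebate of the coordinator's surplus.

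\subsection{Comparison with centralized threshold policies}
A \emph{centralized threshold policy} takes the same decisions as TPR in the two outer zones. In the net-zero zone it chooses any $p_{i,t}\in[p^+,p^-]$ and $c_{i,t}\in[m_{i,t},M_{i,t}]$ with $z_t=0$.

\begin{proposition}[Centralized recovery]\label{prop:central}
Assume A1--A3 and $\epsilon:=\theta-p^--\lambda>0$. Under every centralized threshold policy and initial history, the expected number of intervals $t\le T$ outside the net-producing zone is at most
\[
\frac2\epsilon\Big(\bar T\bar c+2BT e^{-N\epsilon^2/(2B^2)}\Big).
\]
If instead $\epsilon:=p^++\lambda-\theta>0$, the same bound holds for the intervals outside the net-consuming zone.
\end{proposition}

Lock-in therefore comes from posting NEM in the net-zero zone, since policies with identical thresholds avoid it. Among the three prices, however, the coordinator has no revenue-adequate alternative. When $\Delta_t^+<r_t<\Delta_t^-$, posting $\pi^-$ causes an import and posting $\pi^+$ causes an export, and either produces a deficit. A coordinator that accepts a deficit for $L$ intervals can reset the history to $[1]$ or $[3]$.

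\section{Long-Run Price and Asymptotic Optimality}
For finite $N$, rare fluctuations move the community between the two stable prices. Long-run welfare depends on which move is rarer.

\subsection{Switching times}
Let $\omega=(\omega_1,\dots,\omega_n)$ be a word of levels, and drop the household index. With $h_t=(\omega_{t-1},\dots,\omega_{t-L})$, define the random vectors
\begin{align*}
Y^\dn(\omega)&=\big(X_t^{\omega_t}(h_t)\big)_{1\le t\le n:\ \omega_t\le2},\\
Y^\up(\omega)&=\big(-X_t^{\omega_t-1}(h_t)\big)_{1\le t\le n:\ \omega_t\ge2}.
\end{align*}
For $t\le0$ we set $\omega_t=3$ in $Y^\dn$ and $\omega_t=1$ in $Y^\up$. If the community total of $Y^\dn(\omega)$ is positive in every coordinate, then $s_t\le\omega_t$ for $t\le n$ from any initial history. In the same way, $Y^\up(\omega)$ forces $s_t\ge\omega_t$.

\begin{definition}[Switching barriers]\label{def:barrier}
Fix $k\in\{1,2\}$ and $K\ge1$. A \emph{low run} is $K$ consecutive levels at most $k$, and a \emph{high run} is $K$ consecutive levels at least $k+1$. For $\bullet\in\{\dn,\up\}$ let
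\[
I^\bullet(\omega)=\sup_{\eta\ge0}\,\big\{-\log\E\exp\big(\eta\cdot Y^\bullet(\omega)\big)\big\}.
\]
Let $V^\dn_{k,K}$ be the infimum of $I^\dn$ over words ending in a low run, and $V^\up_{k,K}$ that of $I^\up$ over words ending in a high run. Both are nondecreasing in $K$. The barriers are $V_k^\bullet(\theta)=\lim_{K\to\infty}V^\bullet_{k,K}$.
\end{definition}

The barriers involve only one household. Letting $K$ grow excludes brief price changes that do not persist. Let $t_K^\dn$ and $t_K^\up$ be the first times at which $s_1,s_2,\dots$ completes a low run and a high run.

\begin{theorem}[Switching times]\label{thm:time}
Assume A1--A3 and let $\theta\in\Theta_k$ be generic. Both barriers are positive and finite. Start from $[k+1]$ if $\bullet={\dn}$ and from $[k]$ if $\bullet={\up}$. For every $\epsilon>0$ and all sufficiently large $K$,
\[
\lim_{N\to\infty}\Prob\Big(\Big|\frac1N\log t_K^\bullet-V_k^\bullet(\theta)\Big|\le\epsilon\Big)=1 .
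\]
\end{theorem}

\subsection{Critical generation levels}
We now state the main result.

\begin{theorem}[Long-run price]\label{thm:critical}
Assume A1--A3. For $k=1,2$ there is a unique $\theta_k^*\in\Theta_k$ such that $V_k^\up<V_k^\dn$ on $(\lo_k,\theta_k^*)$ and $V_k^\up>V_k^\dn$ on $(\theta_k^*,\hi_k)$. Let
\[
s^*(\theta)=\begin{cases}3,&\theta<\theta_2^*,\\ 2,&\theta_2^*<\theta<\theta_1^*,\\ 1,&\theta>\theta_1^*.\end{cases}
\]
For every $\theta\notin\{\theta_1^*,\theta_2^*\}$ there is $v>0$ such that, for every initial history,
\[
\lim_{N\to\infty}\ \inf_{t\ge e^{Nv}}\Prob\big(s_t=s^*(\theta)\big)=1 .
\]
\end{theorem}

\begin{corollary}[Exact conditions for asymptotic optimality]\label{cor:welfare}
Assume A1--A3, and put
\begin{align*}
g(\theta)&=\ell(\theta)\ind(\theta_2^*<\theta<\theta_1^*),\\
\hat g(\theta)&=\ell(\theta)\ind(\lo_2<\theta<\hi_1).
\end{align*}
For $\theta\notin\{\theta_1^*,\theta_2^*\}$ and every $h$,
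\begin{equation}\label{eq:long}
\lim_{N\to\infty}\limsup_{T\to\infty}\big|G_{N,T}(h)-g(\theta)\big|=0 .
\end{equation}
For generic $\theta$,
\begin{equation}\label{eq:short}
\lim_{T\to\infty}\limsup_{N\to\infty}\big|\max_hG_{N,T}(h)-\hat g(\theta)\big|=0 .
\end{equation}
\end{corollary}

Apart from the two critical values, TPR is thus asymptotically optimal in the long run if and only if $\theta<\theta_2^*$ or $\theta>\theta_1^*$. Since $\ell$ is continuous and positive at both values, the limiting loss jumps there. For $\theta\in(p^-+\lambda,\theta_1^*)$ the efficient low price is stable, yet a large community spends almost all of its time under NEM in the long run.

On $\Theta_1$ both arguments of $P_{\pmb\pi}$ in \eqref{eq:loss} are negative at the optimum, so
\[
\ell(\theta)=U(p^-)-\pi^-p^--\E\big[U(\tilde p)-\pi^-\tilde p\big].
\]
The loss is entirely forgone TCL surplus. The same holds on $\Theta_2$ with $(p^+,\pi^+)$ in place of $(p^-,\pi^-)$.

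\subsection{The exact light-traffic constant}
When arrivals are rare, the optimization over words can be solved to leading order. Let
\[
A_\theta(h)=\E\sum_{a=0}^{H-1}\cl\big(D-S^a(h)\big),
\]
where $(D,H)$ is independent of generation. This does not depend on $\alpha$, and $x^1(h)=\theta-p^--\beta A_\theta(h)$. Put
\[
A_j^\up=A_{p^-}([1\to2]_j),\qquad A_j^\dn=A_{p^-}([2\to1]_j).
\]
All these numbers lie between $A_0^\up=\E D$ and $A_0^\dn\le\bar c\bar T$.

\begin{theorem}[Light-traffic constant]\label{thm:light}
Assume A1--A3 and let $\alpha\to0$ with the other primitives fixed. Then $\theta_1^*=p^-+\alpha\zeta^*+o(\alpha)$, where $\zeta^*$ is the unique solution in $(\E D,A_0^\dn)$ of
\begin{equation}\label{eq:balance}
\sum_{j=0}^{L-1}\big(\zeta-A_j^\up\big)_+^2=\sum_{j=0}^{L-1}\big(A_j^\dn-\zeta\big)_+^2 .
\end{equation}
\end{theorem}

To leading order, the cheapest switch changes the price once. Generation must then deviate from its mean until the backlog has adjusted, and the two sides of \eqref{eq:balance} sum the squared deviations needed in the two directions. For long-run optimality, $\zeta^*$ is the exact replacement of $\bar c\bar T$ in \eqref{eq:light}.

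\section{Numerical Examples}\label{sec:example}
The following values are computed from the formulas above, without simulation.

\subsection{Lock-in after a short outage}
From the experiments in \cite{JTZ} we take one-hour intervals, $\theta=2$, $\bar c=7.2$, $\bar T=6$, $(\pi^+,\pi^-)=(0.5,0.2)$, and $U(p)=p-0.75p^2$. Then $p^+=1/3$ and $p^-=8/15$. We choose sessions $(D,H)=(7.2,6)$ and any generation law satisfying A3.

Since $\lambda<7.2/7<22/15=\theta-p^-$, the low price is stable for every $\alpha$. Since $\E u(2)\le2$,
\[
x^1([1\to2]_\kappa)\le\frac{22}{15}-\frac{\alpha}{1+6\alpha}\sum_{a=0}^\kappa(7.2-2a).
\]
By Corollary~\ref{cor:lock}, three dark hours cause lock-in when $\alpha>11/60$, and one dark hour does so when $\alpha>11/27$. The loss $\ell=0.75\,\E(p^--\tilde p)^2$ is \$0.015 per household and hour if $\xi$ is $0$ or $2$ with equal probability. It is \$0.003 if $\xi$ is uniform on $[0,2]$.

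\subsection{Fast chargers}
Let $(D,H)=(\bar c,\bar T)$ and let $\bar c\to\infty$ in \eqref{eq:balance}, with $p^-$ and the law of $\xi$ fixed. Then $A_j^\up/\bar c\to j+1$ and $A_0^\dn/\bar c\to\bar T$, while $A_j^\dn=\bar c$ for $j\ge1$. Hence $\zeta^*/\bar c$ tends to the root $y\in(1,\bar T)$ of
\[
\sum_{j=1}^{\bar T-1}(y-j)_+^2=(\bar T-y)^2 .
\]
For $\bar T=6$ the root is $\sqrt{11}$, and for large $\bar T$ it is asymptotic to $(3\bar T^2)^{1/3}$. The corresponding factor is $\bar T$ in \eqref{eq:light} and $1$ in Proposition~\ref{prop:central}.

\section{Conclusions}
In a stationary homogeneous community, postponed EV demand can hold TPR at an inefficient price for an exponentially long time. We identified when this happens, how long it lasts, and which price prevails in the long run.

Two questions remain. The first is the behavior exactly at $\theta_1^*$ and $\theta_2^*$, which the exponential rates do not decide. The second is the effect of daily cycles, common weather, and heavy-tailed generation such as the lognormal law simulated in \cite{JTZ}. All three are excluded by A3 and may shorten the switching times.

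\appendices
\section{Proofs of Theorem~\ref{thm:mf}, Corollary~\ref{cor:lock}, and Proposition~\ref{prop:central}}\label{app:mf}
\subsection{Preliminaries and notation}
Every margin has absolute value at most $B$ and ranges over an interval of length at most $B$. For such a variable $Y$, Hoeffding's lemma \cite{Hoe} gives $\log\E e^{\eta(Y-\E Y)}\le\eta^2B^2/8$. Hence an average of $N$ independent copies deviates from its mean by at least $y$, in a given direction, with probability at most $e^{-2Ny^2/B^2}$.

To verify \eqref{eq:Mm}, note that $0\le u\le\bar c$, so \eqref{eq:response} gives
\[
d-c=\min\{(d-u)_+,(\tau-1)\bar c\}\quad\text{whenever }d\le\tau\bar c .
\]
By induction on the age, $d=\min\{(D-S^a)_+,(H-a)\bar c\}$. Substituting in the definitions of $M$ and $m$ gives \eqref{eq:Mm}.

A \emph{trajectory} is a solution of \eqref{eq:loop} from some starting time and history. Trajectories are always compared on the same sessions and the same $\xi_{i,t}$.

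\begin{lemma}\label{lem:compare}
The following hold.
\begin{enumerate}
\item $X^1(h)\le X^2(h)$. The quantities $M(h)$ and $m(h)$ are nondecreasing in each entry of $h$, and nonincreasing in $\theta$ and in each $\xi_{i,t}$.
\item If $\theta\ge\theta'$ and $h\le h'$ entrywise at some time, the corresponding trajectories satisfy $s_t\le s_t'$ from then on. Two trajectories with the same $\theta$ that agree on $L$ consecutive intervals agree afterwards.
\item Suppose that, for each $a\le L$, the entries $h_1,\dots,h_a$ can be reordered to be entrywise at most $h_1',\dots,h_a'$. Then $x^k(h)\ge x^k(h')$.
\item The inequalities \eqref{eq:order} hold, and $\E M([2])>\lambda$ for all $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from \eqref{eq:Mm} and $u(1)\ge u(2)\ge u(3)$. Part 2 follows from part 1 and \eqref{eq:loop} by induction.

For part 3, generation is i.i.d., so the law of $S^a(h)$ is unchanged when $h_1,\dots,h_a$ are reordered. Thus $S^a(h)$ stochastically dominates $S^a(h')$ for each $a$. Condition on the session state, which is independent of generation, and use \eqref{eq:Mm}.

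For part 4, $S^a([1])=a\bar c$ and $S^a([3])=0$. Summing \eqref{eq:Mm} over ages gives $\E M([1])=\E m([3])=\lambda$, which identifies $\lo_1$ and $\hi_2$. Take a session type with $D\le(H-1)\bar c$. At age $H-1$ it has $M([1])=0$. At that age $M([2])=m([2])>0$ if $u(2)$ was zero throughout the session, an event of positive probability. Hence $\E M([2])>\lambda$ and $\E m([2])>0$, so $\hi_1>\lo_1$ and $\lo_2>p^+$.

At age $a=H-\lceil D/\bar c\rceil\ge1$, the same type has $D-(H-a-1)\bar c\in(0,\bar c]$. So $m([2])<m([3])$ whenever $S^a([2])>0$. At $\theta=\hi_2$ this has positive probability because $\theta\bar\xi>p^-$. Therefore $x^2([2])>0$ at $\hi_2$, and $\lo_2<\hi_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mf} and Corollary~\ref{cor:lock}}
\emph{Step 1: concentration.} Let $\delta=\min_{k,h}|x^k(h)|>0$ and $\gamma=2\delta^2/B^2$. Evaluate the two sums in \eqref{eq:loop} at the deterministic histories of $\bar s$, for $t\le T$. Each of these $2T$ sums fails to have the sign of its mean with probability at most $e^{-\gamma N}$. If none fails, then $s_t=\bar s_t$ by induction.

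\emph{Step 2: outer levels repeat.} Lemma~\ref{lem:compare}(3) gives
\[
x^k(1,h_1,\dots,h_{L-1})\ge x^k(h)\ge x^k(3,h_1,\dots,h_{L-1}).
\]
Thus $\bar s_t=1$ implies $\bar s_{t+1}=1$, and $\bar s_t=3$ implies $\bar s_{t+1}=3$. If neither level occurs by $t=L+1$, the history at that time is $[2]$ and produces level $2$, which then repeats forever.

\emph{Step 3: final levels.} A level $k$ can be final exactly when $[k]$ produces $k$. For $k=1$ this means $x^1([1])>0$, or $\theta>\lo_1$. For $k=3$ it means $x^2([3])<0$, or $\theta<\hi_2$. For $k=2$ it means $x^1([2])<0<x^2([2])$, or $\lo_2<\theta<\hi_1$. This proves the theorem.

\emph{Step 4: lock-in.} Under the hypotheses of the corollary, posting level $2$ repeatedly produces only histories $h\ge[1\to2]_\kappa$. They satisfy $x^1(h)\le x^1([1\to2]_\kappa)<0$ and $x^2(h)\ge x^2([3])>0$. Apply the argument of Step 1 with these two margins. \hfill$\square$

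\subsection{Proof of Proposition~\ref{prop:central}}
Let $d_{i,t}$ be the remaining demand under the policy, and $d^{[1]}_{i,t}$ that under the constant level $1$. The excess backlog $b_t=\sum_i(d_{i,t}-d^{[1]}_{i,t})$ has nonnegative terms and is at most $N\bar T\bar c$. Both schedules complete every session, so
\[
b_{t+1}-b_t=\sum_i\big(M_{i,t}([1])-c_{i,t}\big).
\]
In the net-producing zone, $c_{i,t}=M_{i,t}\ge M_{i,t}([1])$ and $b_t$ does not increase. In the other two zones, $\sum_ic_{i,t}\ge r_t-Np^-$. There $b_{t+1}-b_t\le-Z_t$, where $Z_t=\sum_iX^1_{i,t}([1])$ has mean $N\epsilon$.

Let $\mathcal O$ be the set of $t\le T$ outside the net-producing zone. Summing gives $\sum_{t\in\mathcal O}Z_t\le N\bar T\bar c$. Since $\epsilon\le B$,
\[
Z_t\ge N\epsilon/2-2NB\,\ind(Z_t<N\epsilon/2).
\]
Taking expectations and applying Hoeffding's inequality gives the bound on $\E|\mathcal O|$.

For the second claim use $b_t=\sum_i(d^{[3]}_{i,t}-d_{i,t})$, whose increment is $\sum_i(c_{i,t}-m_{i,t}([3]))$. This is nonpositive in the net-consuming zone. Elsewhere $\sum_ic_{i,t}\le r_t-Np^+$, and the same argument applies with $Z_t=-\sum_iX^2_{i,t}([3])$. \hfill$\square$

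\section{Proofs of Theorems~\ref{thm:time}--\ref{thm:light} and Corollary~\ref{cor:welfare}}
\subsection{Bounds on the barriers}
Fix $k$ and $\theta\in\Theta_k$, so that $x^k([k])>0>x^k([k+1])$. By Lemma~\ref{lem:compare}, for every $h$,
\begin{equation}\label{eq:third}
\begin{aligned}
x^2(h)&\ge p^--p^+&&\text{if }k=1,\\
x^1(h)&\le-(p^--p^+)&&\text{if }k=2.
\end{aligned}
\end{equation}

We use two bounds on $I^\bullet$. If some coordinate of $Y^\bullet(\omega)$ has mean at most $-y<0$, Hoeffding's lemma gives
\begin{equation}\label{eq:Ilow}
I^\bullet(\omega)\ge2y^2/B^2 .
\end{equation}
If $Q$ is a law for one household's data with $\E_QY^\bullet(\omega)\ge0$, then
\begin{equation}\label{eq:Iup}
I^\bullet(\omega)\le\KL(Q\|\Prob).
\end{equation}
This follows from Jensen's inequality in the form $-\log\E e^Z\le\KL(Q\|\Prob)-\E_QZ$, where $\KL$ is relative entropy.

For $y\in(0,\bar\xi)$, let $J(y)$ be the relative entropy of the exponential tilt of $\xi$ with mean $y$. The tilts increase stochastically with $y$, and $J(1+y)=y^2/(2\Var\xi)+o(y^2)$ as $y\to0$. For $0\le j<L$ define
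\begin{align*}
y_j^\up&=\big(x^k([k\to k+1]_j)\big)_+/\theta,\\
y_j^\dn&=\big(-x^k([k+1\to k]_j)\big)_+/\theta .
\end{align*}
Note that $y_j^\up<1$, because $x^k(h)\le\theta-p^+$.

\begin{lemma}\label{lem:barrier}
On $\Theta_k$ the barriers have the following properties.
\begin{enumerate}
\item $V_k^\up\le\sum_jJ(1-y_j^\up)$. If $1+y_j^\dn<\bar\xi$ for all $j$, then $V_k^\dn\le\sum_jJ(1+y_j^\dn)$.
\item Both are positive and finite.
\item $V_k^\dn$ is nonincreasing and $V_k^\up$ is strictly increasing in $\theta$.
\item $V_k^\up\to0$ as $\theta\to\lo_k$, and $V_k^\dn\to0$ as $\theta\to\hi_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) For $V_k^\dn$, take the word of $L$ letters $k+1$ followed by $K$ letters $k$. The first $L$ letters give coordinates only if $k=1$, and these have positive mean by \eqref{eq:third}. Let $Q$ tilt $\xi_{L+1+j}$ to mean $1+y_j^\dn$ for $0\le j<L$, leaving everything else unchanged. By Lemma~\ref{lem:compare}(1), the coordinate at time $L+1+j$ has $Q$-mean at least
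\[
x^k([k+1\to k]_j)+\theta y_j^\dn\ge0 .
\]
Later coordinates have $Q$-mean at least $x^k([k])>0$. Now \eqref{eq:Iup} gives the bound for every $K$. For $V_k^\up$, use $L$ letters $k$ followed by $K$ letters $k+1$, and tilt to the means $1-y_j^\up$.

2) In a word ending in a low run, take the first $t\ge1$ with $\omega_t\le k$. Its coordinate in $Y^\dn$ is at most $X_t^k([k+1])$, so \eqref{eq:Ilow} gives $V_k^\dn>0$. Similarly, the coordinate of $Y^\up$ at the first letter above $k$ is at most $-X_t^k([k])$, so $V_k^\up>0$. Part 1 shows that $V_k^\up$ is finite.

To bound $V_k^\dn$, take the word of $K$ letters $k$ and put $\epsilon=x^k([k])$. For $n\ge L$, let $Q_n$ be $\Prob$ conditioned on the charger being idle and $\xi_t\ge1$ for $t=1,\dots,n$. Under $Q_n$ the coordinates with $t\le n$ are at least $\epsilon$. The session chain converges to stationarity, so there is $n_0\ge L$, independent of $n$, such that those with $t>n+n_0$ have mean at least $\epsilon/2$. Let $Q$ be the average of $Q_L,\dots,Q_{L+R-1}$. Every coordinate has $Q$-mean at least $\epsilon/2-(n_0/R)(B+\epsilon/2)$, which is nonnegative for large $R$. This $Q$ has bounded density and does not depend on $K$, so \eqref{eq:Iup} gives $V_k^\dn<\infty$.

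3) $Y^\dn$ is nondecreasing in $\theta$, which proves the first claim. For the second, let $\theta=\rho\theta'$ with $\rho<1$. Each coordinate of $Y^\up$ has the form $p+C-\theta\xi_t$, where $p\ge p^+$ and $C\ge0$ is nonincreasing in $\theta$. Hence, coordinatewise,
\[
Y^\up_\theta\ge\rho Y^\up_{\theta'}+(1-\rho)p^+ .
\]
Let $f(\eta)=-\log\E\exp(\eta\cdot Y^\up_{\theta'})$. With $B$ evaluated at $\theta'$, we have $f(\rho\eta)\le B\|\eta\|_1$. For $\epsilon'=(1-\rho)p^+/B\in(0,1)$ and $\eta\ge0$,
\begin{align*}
-\log\E\exp(\eta\cdot Y^\up_\theta)&\le f(\rho\eta)-\epsilon'B\|\eta\|_1\\
&\le(1-\epsilon')f(\rho\eta).
\end{align*}
Since $\epsilon'$ does not depend on the word, $V_k^\up(\theta)\le(1-\epsilon')V_k^\up(\theta')$. Strict increase follows from part 2.

4) We have $\theta y_j^\up\le x^k([k])$, which vanishes at $\lo_k$. Also $\theta y_j^\dn\le-x^k([k+1])$, which vanishes at $\hi_k$. Apply part 1.
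\end{proof}

\subsection{Probability of a switch}
In this subsection $\theta\in\Theta_k$ is generic. Call an interval $t$ \emph{regular} if $\sum_iX^j_{i,t}(h)$ has the strict sign of $x^j(h)$ for all $j$ and $h$. This depends only on the exogenous data in $[t-L,t]$, and fails with probability at most $2\cdot3^Le^{-\gamma N}$.

In regular intervals every trajectory follows the mean-field recursion. Equation \eqref{eq:third} and Theorem~\ref{thm:mf}(2) give two consequences:
\begin{itemize}
\item[(R1)] In a regular interval, every trajectory has level $k$ or $k+1$.
\item[(R2)] On $L+K$ consecutive regular intervals, every trajectory is constant on the last $K$, and so completes a run.
\end{itemize}

Let $\mathcal F_t$ be generated by all exogenous data up to $t$. The session chain is finite, irreducible, and aperiodic. Its $n$-step transition probabilities are therefore within a factor $1\pm\epsilon_n$ of the stationary ones, with $\epsilon_n$ decreasing geometrically. By independence across households, if $\epsilon_n<1$ and an event $F$ depends only on data from time $t+n$ on, then
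\begin{equation}\label{eq:mix}
(1-\epsilon_n)^N\Prob(F)\le\Prob(F\mid\mathcal F_t)\le(1+\epsilon_n)^N\Prob(F).
\end{equation}

\begin{lemma}\label{lem:regular}
For all $R\ge1$ and $v>0$ there is $n(R,v)$ with the following property. For large $N$, a given window of at least $n(R,v)$ intervals contains $R$ consecutive regular intervals with probability at least $1-e^{-Nv}$.
\end{lemma}

\begin{proof}
Choose $n_0$ with $\epsilon_{n_0}<1$ and $1+\epsilon_{n_0}\le e^{\gamma/4}$. Place $\lceil2v/\gamma\rceil$ blocks of length $R$ in the window, separated by $n_0+L$ intervals. Condition on the data up to the end of the previous block. By \eqref{eq:mix}, a block then contains an irregular interval with probability at most $2R3^Le^{-3\gamma N/4}$. For large $N$ this is at most $e^{-\gamma N/2}$. Multiply these bounds.
\end{proof}

\begin{lemma}\label{lem:force}
Let $K\ge1$ and $v>V_k^\dn$. A given window of $\lfloor e^{Nv}\rfloor$ positive times contains a low run with probability tending to one, uniformly in the window and the initial history. The same holds for high runs if $v>V_k^\up$.
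\end{lemma}

\begin{proof}
In either case choose a word $\omega$, of length $n$, that ends in the required run and has $I^\bullet(\omega)<v'<v$. Write $Y=Y^\bullet(\omega)$, and let $F$ be the event that the sum of its $N$ household copies is positive in every coordinate. By Lemma~\ref{lem:compare}(1) and induction on $t$, on $F$ every trajectory has $s_t\le\omega_t$ if $\bullet={\dn}$, and $s_t\ge\omega_t$ if $\bullet={\up}$. So $F$ forces the run.

Let $\Lambda(\eta)=\log\E e^{\eta\cdot Y}$, with convex conjugate $\Lambda^*$. Cram\'er's lower bound for bounded i.i.d.\ vectors \cite[Theorem~2.2.30]{DZ}, applied to the open orthant, states that
\[
\liminf_{N\to\infty}\frac1N\log\Prob(F)\ge-\inf_{y>0}\Lambda^*(y).
\]
We show that this infimum is at most $I^\bullet(\omega)$. First, $\Prob(Y>0)>0$. For $Y^\dn$ it suffices that the charger is idle and generation exceeds $p^-$ at all times $1,\dots,n$. For $Y^\up$ it suffices that generation is below $p^+$ at these times. Both events have positive probability by A1, A3, and $\theta>p^+$.

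It follows that $\Lambda$ is coercive on $\eta\ge0$ and has a minimizer $\eta^*$ there. The point $y^*=\nabla\Lambda(\eta^*)$ satisfies $y^*\ge0$ and $\eta^*\cdot y^*=0$, so $\Lambda^*(y^*)=-\Lambda(\eta^*)=I^\bullet(\omega)$. The point $y^\circ=\E[Y\mid Y>0]$ is positive, and Jensen's inequality gives $\Lambda^*(y^\circ)\le-\log\Prob(Y>0)$. Convexity along the segment from $y^\circ$ to $y^*$ proves the claim. Thus $\Prob(F)\ge e^{-Nv'}$ for large $N$.

Now place time shifts of $F$ in the window, with starting times $n+L+N$ apart. For large $N$ there are at least $e^{Nv}/(2N)$ of them. Since $(1-\epsilon_N)^N\to1$, \eqref{eq:mix} shows that each occurs with conditional probability at least $e^{-Nv'}/2$, given the outcomes of the earlier ones. The probability that none occurs tends to zero.
\end{proof}

We say that a \emph{downward switch} ends at $t$ if a low run ends at $t$ and the last run ending before $t$ is high. Upward switches are defined by exchanging low and high.

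\begin{lemma}\label{lem:switch}
Let $0<v<V_k^\dn$. For all sufficiently large $K$ there are $n$ and $C$ such that, for large $N$, every initial history, and every $t\ge n+K$,
\[
\Prob(\text{a downward switch ends at }t)\le Ce^{-Nv}.
\]
The same holds for upward switches if $0<v<V_k^\up$.
\end{lemma}

\begin{proof}
Take $K\ge n(L,v)$ with $V^\dn_{k,K}>v$. Put $n=n(L+K,v)$ and $t_0=t-n-K+1$. By Lemma~\ref{lem:regular}, outside an event of probability at most $(n+2)e^{-Nv}$, both of the following hold:
\begin{itemize}
\item[(a)] $[t-n,t-1]$ contains $L+K$ consecutive regular intervals;
\item[(b)] every window of length $K$ in $[t_0,t]$ contains $L$ consecutive regular intervals.
\end{itemize}

Suppose that (a) and (b) hold and that a downward switch ends at $t$. By (a) and (R2), some run ends in $[t-n,t-1]$. The last run ending before $t$, which is high, therefore lies in $[t_0,t]$. By (b) it contains $L$ consecutive regular intervals.

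Let $s'$ be the trajectory started at $t_0$ from $[3]$. On those $L$ intervals, Lemma~\ref{lem:compare}(2) and (R1) give $k+1\le s\le s'\le k+1$. The two trajectories agree from then on, so $s'$ also completes a low run at $t$.

If $s'$ posts a given word $\omega$ on $[t_0,t]$, the community total of the shifted vector $Y^\dn(\omega)$ is nonnegative. By Chernoff's bound this has probability at most $e^{-NI^\dn(\omega)}$. There are at most $3^{n+K}$ words, and those ending in a low run have $I^\dn(\omega)>v$. This proves the claim with $C=n+2+3^{n+K}$.

For upward switches, start $s'$ from $[1]$. On the regular intervals of the preceding low run, $k\le s'\le s\le k$. The rest is unchanged, with $Y^\up$ in place of $Y^\dn$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:time}}
Lemma~\ref{lem:barrier}(2) gives positivity and finiteness, and Lemma~\ref{lem:force} gives the upper bound on $t_K^\bullet$. For the lower bound, choose $0<v<v'<V_k^\bullet$ with $v\ge V_k^\bullet-\epsilon$. Take $K,n,C$ from Lemma~\ref{lem:switch} for $v'$.

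With probability tending to one, the first $n+K$ intervals are regular, and the initial level is posted throughout them. The first run of the other type then ends a switch at some $t>n+K$. The probability that this happens by time $e^{Nv}$ is at most $Ce^{N(v-v')}\to0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:critical}}
\emph{Step 1: the critical value.} By Lemma~\ref{lem:barrier}, $V_k^\up-V_k^\dn$ is strictly increasing on $\Theta_k$, negative near $\lo_k$, and positive near $\hi_k$. It therefore changes sign at exactly one interior point $\theta_k^*$.

\emph{Step 2: generic $\theta\in\Theta_k$.} Suppose $\theta<\theta_k^*$, and choose $V_k^\up<v<v'<V_k^\dn$. Take $K$ from Lemma~\ref{lem:switch} for $v'$, and put $T_N=\lfloor e^{Nv}\rfloor$. Uniformly in $t\ge2T_N$, the following hold with probability tending to one:
\begin{itemize}
\item $(t-T_N,t]$ contains a high run, by Lemma~\ref{lem:force};
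\item no downward switch ends in $(t-T_N,t]$, by Lemma~\ref{lem:switch} and a union bound;
\item the last $L+K$ intervals up to $t$ are regular.
\end{itemize}
By (R2), a run then ends at $t$. If it were low, the first low run after the high one would end a downward switch. So it is high, and (R1) gives $s_t=k+1$. For $\theta>\theta_k^*$, exchanging the two directions gives $s_t=k$. Any exponent larger than $v$ serves in the theorem.

\emph{Step 3: other generic $\theta$.} If the $L+1$ intervals up to $t$ are regular, then $s_t$ is the final level of a mean-field sequence. Outside $\Theta_1\cup\Theta_2$, Table~\ref{tab:phase} shows that this level is $s^*(\theta)$.

\emph{Step 4: nongeneric $\theta$.} Choose generic $\theta'<\theta<\theta''$ with no critical value in $[\theta',\theta'']$. Lemma~\ref{lem:compare}(2) gives $s_t(\theta'')\le s_t(\theta)\le s_t(\theta')$, and Steps 2 and 3 apply to both bounds. \hfill$\square$

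\subsection{Proof of Corollary~\ref{cor:welfare}}
\emph{Step 1: the centralized value.} Let $p^\circ=\min\{\max\{\theta-\lambda,p^+\},p^-\}$ and $\pi^\circ=U'(p^\circ)\in[\pi^-,\pi^+]$. Then $P_{\pmb\pi}(z)\ge\pi^\circ z$, with equality at $z=p^\circ+\lambda-\theta$. Also, $p^\circ$ maximizes $U(p)-\pi^\circ p$. Hence the maximum in \eqref{eq:loss} equals
\[
w^*:=U(p^\circ)-\pi^\circ(p^\circ+\lambda-\theta).
\]
Under any policy, the energy charged or left unserved at deadlines in $[1,T]$ differs by at most $N\bar T\bar c$ from the demand arriving in $[1,T]$. That demand has mean $NT\lambda$. Using $P_{\pmb\pi}(z)\ge\pi^\circ z$ and $q(d)\ge\pi^\circ d$ gives $W_T^N/(NT)\le w^*+O(1/T)$.

Conversely, let every household consume $p^\circ$ and charge $M_{i,t}$. For $t>L$ the net consumptions are bounded and i.i.d.\ across households, with mean $p^\circ+\lambda-\theta$. Since $P_{\pmb\pi}$ is Lipschitz and positively homogeneous, we conclude that
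\[
W_T^N/(NT)=w^*+O(1/T+N^{-1/2}).
\]

\emph{Step 2: constant prices.} If $s_{t-L}=\dots=s_t=j$, welfare at $t$ equals that of a community given level $j$ permanently. In that community the households are i.i.d., and the mean charge per interval is $\lambda$ because all sessions complete. Its expected welfare per household therefore converges as $N\to\infty$. The limit is $w^*-\ell(\theta)$ for $j=2$. It is $w^*$ for $j=1$ when $\theta>p^-+\lambda$, and for $j=3$ when $\theta<p^++\lambda$.

\emph{Step 3: averaging.} Welfare per household and interval under TPR is bounded. For \eqref{eq:long}, Theorem~\ref{thm:critical} gives $s_{t-L}=\dots=s_t=s^*(\theta)$ with probability tending to one, uniformly in $t\ge e^{Nv}+L$. Earlier intervals do not affect the limit in $T$. For \eqref{eq:short}, fix $T$. By Theorem~\ref{thm:mf}, with probability tending to one the price equals a final level from Table~\ref{tab:phase} for $L<t\le T$, and each listed level is attained by some $h$. Steps 1 and 2 give both limits. \hfill$\square$

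\subsection{Proof of Theorem~\ref{thm:light}}
Denote the left and right sides of \eqref{eq:balance} by $\Phi^\up(\zeta)$ and $\Phi^\dn(\zeta)$. By Lemma~\ref{lem:compare}(4), $\E D<A_0^\dn$. On $[\E D,A_0^\dn]$, $\Phi^\up$ increases strictly from zero and $\Phi^\dn$ decreases strictly to zero. So $\zeta^*$ exists and is unique.

Fix $\zeta\in(\E D,A_0^\dn)$ and set $\theta=p^-+\beta\zeta$. By continuity of $A_\theta$,
\begin{equation}\label{eq:small}
x^1(h)=\beta\big(\zeta-A_{p^-}(h)+o(1)\big),
\end{equation}
so $\theta\in\Theta_1$ for small $\alpha$. Put $\sigma^2=(p^-)^2\Var\xi$. We claim that
\begin{equation}\label{eq:quad}
V_1^\bullet(\theta)=\frac{\beta^2}{2\sigma^2}\big(\Phi^\bullet(\zeta)+o(1)\big),\qquad\bullet\in\{\up,\dn\}.
\end{equation}

\emph{Step 1: upper bound.} Substitute \eqref{eq:small} in Lemma~\ref{lem:barrier}(1) and use the expansion of $J$ at $1$.

\emph{Step 2: choice of coordinates.} Put $\phi_j^\up=(\zeta-A_j^\up)_+$ and $\phi_j^\dn=(A_j^\dn-\zeta)_+$. Take $K=L$ and a word $\omega$ ending in the required run.

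For $\bullet={\dn}$, let $t_0<\dots<t_{L-1}$ be the first $L$ positions of the letter $1$. The history at $t_j$ has at most $j$ entries equal to $1$. By Lemma~\ref{lem:compare}(3), $\E Y^\dn_{t_j}\le x^1([2\to1]_j)$.

For $\bullet={\up}$, a word containing the letter $3$ has $I^\up\ge2(p^--p^+)^2/B^2$ by \eqref{eq:third} and \eqref{eq:Ilow}. For small $\alpha$ this exceeds the claimed value. In any other word, let $t_0<\dots<t_{L-1}$ be the first $L$ positions of the letter $2$. The history at $t_j$ has at most $j$ entries $2$ and all others $1$, so $\E Y^\up_{t_j}\le-x^1([1\to2]_j)$.

In both cases $\E Y^\bullet_{t_j}\le-\beta(\phi_j^\bullet+o(1))$ whenever $\phi_j^\bullet>0$, uniformly in $\omega$.

\emph{Step 3: lower bound.} Let $Z=(\beta/\sigma^2)\sum_j\phi_j^\bullet Y^\bullet_{t_j}$. Since $|Z|=O(\beta)$,
\[
I^\bullet(\omega)\ge-\log\E e^Z=-\E Z-\tfrac12\Var Z+O(\beta^3).
\]
Step 2 gives $-\E Z\ge\beta^2(\Phi^\bullet(\zeta)+o(1))/\sigma^2$. Up to sign, $Y^\bullet_{t_j}=\theta\xi_{t_j}-p^--M_{t_j}$. The $\xi_{t_j}$ are independent, and $\E M_{t_j}^2\le\bar c^2\beta\bar T\to0$. By the Cauchy--Schwarz inequality, $\Var Z=\beta^2(\Phi^\bullet(\zeta)+o(1))/\sigma^2$. All errors are uniform in $\omega$, and $V_1^\bullet\ge V^\bullet_{1,L}$, so \eqref{eq:quad} follows.

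\emph{Step 4: comparison.} If $\zeta<\zeta^*$, then \eqref{eq:quad} gives $V_1^\up<V_1^\dn$ for small $\alpha$, and so $\theta_1^*\ge p^-+\beta\zeta$. If $\zeta>\zeta^*$, it gives $\theta_1^*\le p^-+\beta\zeta$ in the same way. Since $\beta/\alpha\to1$, the theorem follows. \hfill$\square$

\end{document}
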